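# Probabilistic Maximum Coverage Bandits with Correlated Links: A Dimension Bound for Learning from the Total Reward

Claude

*Autonomous unpublished manuscript*

**Abstract**—Regret bounds for probabilistic maximum coverage (PMC) bandits assume independent links. With correlated links, known general methods either settle for a $1-1/e$ approximation or need a number of rounds that is exponential in a power of the problem size. We give one algorithm for every joint distribution of links and user consumption that is i.i.d. over rounds. It observes only the total reward, never exceeds the budget $K$, and estimates the reward of every action to within $\varepsilon$ per target. Its number of rounds is polynomial in $1/\varepsilon$, the number $n$ of candidate nodes, and an $L^2$ approximation dimension of the link distribution, which it need not know. For inverse-polynomial $\varepsilon$, this gives $\exp(\tilde O(n^{1/3}))$ rounds under arbitrary correlation. With polynomially many targets, it gives quasi-polynomially many rounds when links are polynomial-size, constant-depth functions of independent components, or follow a correlated shadowing model with bounded variance. Conversely, every link distribution embeds in instances where, under cascading feedback, the $L^1$ version of the dimension lower-bounds the learning time up to polynomial factors. The algorithm is efficient in rounds, but not in computation.

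## I. INTRODUCTION

In probabilistic maximum coverage (PMC), an operator selects at most $K$ of $n$ candidate nodes. Each target yields a reward if a selected node reaches it over a live link. The nodes may be mirror servers, sensing participants or wireless channels. In the PMC bandit [2], the link statistics are unknown and are learned while the system runs.

Liu, Zuo, Xie, Joe-Wong and Lui [1] introduced the PMC-G model, which covers semi-bandit, probabilistic and cascading feedback. Their VA-CUCB algorithm has regret that grows only polylogarithmically with $K$.

### A. PMC Bandit with Correlated Links

The analysis in [1] takes each link to be independent of all other outcomes. The authors remark that this can be relaxed when the expected reward has a closed form. In their own applications, however, such a form is usually unavailable. Routes share routers, channels share obstacles, and a user's consumption can depend on connectivity. The link means then no longer determine the reward.

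Simchowitz, Jamieson and Recht [5] showed that dependence can force a learner to try all $\binom nK$ actions. They asked whether favorable dependent distributions allow this search to be avoided. An answer must overcome two obstacles. The dependence may come from hidden variables that the learner cannot name. Also, tests of a fitted model do not obviously say anything about the exponentially many actions that were never played.

### B. Our Contributions

**(1) A complexity measure.** We define the *coverage dimension* of the link distribution. It is the least dimension of a linear space that approximates all the events "this action misses the target".

**(2) A universal algorithm.** We learn all actions simultaneously, in a number of rounds polynomial in $n$, $1/\varepsilon$ and the $L^2$ coverage dimension (Theorem 1). This holds at every budget $K$, from the total reward alone, and with consumption that depends arbitrarily on the links. It yields regret bounds against the exact optimum (Corollary 1).

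**(3) Bounds on the dimension.** The dimension is $\exp(\tilde O(n^{1/3}))$ for every distribution (Theorem 2). It is polynomial or quasi-polynomial for a correlated model of each application in [1], under the conditions in Table I.

**(4) Lower bounds.** For every link distribution, the $L^1$ coverage dimension gives a lower bound under cascading feedback, after deterministic nodes and targets are added (Theorem 3). Quasi-polynomial learning time is necessary even with independent links, if consumption depends on them (Proposition 1).

## II. SYSTEM MODEL

Let $L$ be the set of candidate nodes, with $n=|L|\ge2$, and let $V$ be the set of targets. An action is a set $S\subseteq L$ with $|S|\le K$, where $1\le K\le n$.

In each round the environment draws $(Z_v,X_v)_{v\in V}$. Here $Z_v\subseteq L$ is the set of nodes with a live link to $v$, and $X_v\in[0,1]$ is the consumption, or weight, of $v$. Rounds are i.i.d., and **the joint law within a round is arbitrary**. The reward is that of [1]:
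$$R(S)=\sum_{v\in V}X_v\,\mathbb I\{Z_v\cap S\neq\emptyset\},\qquad r(S)=\mathbb E[R(S)].$$
We study the exact regret $\mathrm{Reg}(T)=T\max_S r(S)-\mathbb E\sum_{t\le T}r(S_t)$.

We use three kinds of feedback.

- *Reward feedback* reveals only $R(S_t)$.
- *Cascading feedback* lets the agent order $S_t$. For each covered target it reveals the first live node and $X_v$.
- *Probabilistic feedback* reveals every $Z_v\cap S_t$, and $X_v$ for covered targets. With known weights this is semi-bandit feedback.

Each kind determines the one before it. Our upper bounds use only the first.

The *link law* $P$ is the law of $Z_v$ for a uniformly random target $v$. For $A,z\subseteq L$, define the *miss function* $m_A(z)=\mathbb I\{z\cap A=\emptyset\}$. Note that $m_Am_B=m_{A\cup B}$.

**Definition 1 (Coverage dimension).** For $p\in\{1,2\}$, let $d_p(\eta)$ be the least dimension of a linear space of real functions on $2^L$ such that every $m_A$, $A\subseteq L$, is within $L^p(P)$-distance $\eta$ of that space.

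The space may depend on $P$, and its functions may be arbitrarily complicated. Clearly $d_1\le d_2$, and neither depends on the consumption.

We absorb consumption into a second distribution $Q$ on $2^L$. For $z\ne\emptyset$ let
$$Q(z)=\frac1{|V|}\sum_v\mathbb E[X_v\,\mathbb I\{Z_v=z\}],$$
and put the remaining mass on $\emptyset$. Then
$$\mathbb E_Q[m_S]=1-r(S)/|V|,\qquad Q(z)\le P(z)\ \text{ for } z\neq\emptyset. \tag{1}$$

## III. ALGORITHM DESIGN

Algorithm 1 keeps a dictionary $\mathcal A$ of small sets and measures their pairwise unions. If these measurements leave the value of some action undetermined, it adds pieces of that action to the dictionary.

Fix an order on $L$ and let $k=\lfloor (K-1)/2\rfloor$. Split each action $S$ into its first $k$ nodes $S^1$, its next $k$ nodes $S^2$, and a remainder $U$. Blocks may be short or empty, and $|U|\le K-2k\le2$. The *prefixes* of $S$ are the proper initial segments of $S^1$ and of $S^2$. There are at most $2k$ of them, each of size at most $k-1$.

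**Algorithm 1** Certified coverage learning, with accuracy $\varepsilon$ and failure probability $\delta$

Start with $\mathcal A=\{\emptyset\}$. In stage $j=1,2,\dots$:

1. Let $\mathcal T$ consist of the sets $A\cup B\cup W$ of size at most $K$, where $A,B\in\mathcal A$ and $|W|\le4$. Let $\tau_j=\varepsilon^2/(800K^3j)$.
2. Play each $C\in\mathcal T$ for $\lceil\ln(4j^2|\mathcal T|/\delta)/(2\tau_j^2)\rceil$ fresh rounds. Let $\hat g(C)$ be the average of $1-R(C)/|V|$.
3. Let $\mathcal C$ be the set of all distributions $Q'$ on $2^L$ with $|\mathbb E_{Q'}m_C-\hat g(C)|\le\tau_j$ for every $C\in\mathcal T$. If $\mathcal C$ is empty, stop with any output.
4. Define $\mathrm{width}(S)=\max_{Q',Q''\in\mathcal C}(\mathbb E_{Q'}m_S-\mathbb E_{Q''}m_S)$.
5. If every action has width at most $\varepsilon$, pick $\hat Q\in\mathcal C$ and return $\hat r(S)=|V|(1-\mathbb E_{\hat Q}m_S)$.
6. Otherwise pick an action of width greater than $\varepsilon$ and add its prefixes to $\mathcal A$.

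To minimize regret over a known horizon $T$, run Algorithm 1 with $\delta=T^{-2}$ and accuracy $2^{-i}$, for $i=1,2,\dots$. Abort run $i$ once the total number of rounds used reaches $2^{1-i}T$. From then on, play a maximizer of the last returned $\hat r$.

## IV. THEORETICAL ANALYSIS

### A. Main Results

Throughout, $C$ denotes a universal constant when it is not a set.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and put*
$$\eta=\frac{\varepsilon}{10K^{3/2}},\qquad D=1+10\,\big(d_2(\eta/2)+1\big)\ln(1/\eta).$$
*On every instance, with probability at least $1-\delta$, Algorithm 1 stops within*
$$N(\varepsilon,\delta)=C\,K^8n^4D^5\,\varepsilon^{-4}\ln(nD/\delta)$$
*rounds, and $|\hat r(S)-r(S)|\le\varepsilon|V|$ for every action $S$.*

**Corollary 1.** *Let $\varepsilon=2^{-i}$ for an integer $i\ge1$. If $T\ge i\,N(\varepsilon,T^{-2})/\varepsilon$, the regret version has $\mathrm{Reg}(T)\le|V|(4\varepsilon T+3)$.*

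The algorithm does not depend on $i$, so the best admissible $\varepsilon$ applies.

**Theorem 2.** *For every link law and every $\eta\le1/2$,*
$$d_2(\eta)\le\exp\big(Cn^{1/3}\log n\,\log(1/\eta)\big).$$

The next theorem shows that a dependence on the dimension is needed, even if the link law is known.

**Theorem 3.** *Let $P$ be any law on subsets of an $n$-element set, let $\eta\in(0,1)$, and put $K=n+\lceil2000n/\eta^2\rceil$. There is a family of instances with $2K$ nodes, budget $K$ and $O(n^2/\eta^2)$ targets, in which one target has link law $P$ and all others are deterministic and known. Under cascading feedback, for every algorithm and every*
$$T\le\frac{d_1(\eta)-1}{8K},$$
*some instance in the family has $\mathrm{Reg}(T)\ge\eta T/20$. Here $d_1$ is the dimension of $P$.*

The last result adapts the parity construction of [5].

**Proposition 1.** *Suppose there is one target, its links are independent fair coins, and its consumption may depend on them. Under probabilistic feedback, for $T\le\frac12\binom nK$, every algorithm has $\mathrm{Reg}(T)\ge2^{-K-2}T$ on some such instance.*

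### B. Analysis

A linear approximation of $m_A$ under $Q$ need not remain accurate under other members of $\mathcal C$. The first lemma turns it into an inequality that holds at every point, and so under every distribution. The construction is from Razborov's proof of Bazzi's theorem [13].

Write $z_u=\mathbb I\{u\in z\}=1-m_{\{u\}}(z)$ and $J_A=\sum_{u\in A}z_u$. Let $\|\cdot\|$ be the $L^2(Q)$ norm.

**Lemma 1 (Certificate).** *Let $A=\{u_1,\dots,u_l\}$ and $A_i=\{u_1,\dots,u_i\}$. For any functions $a_0,\dots,a_{l-1}$, put $h=1-\sum_{i=1}^l z_{u_i}a_{i-1}$. Then*
$$(h-m_A)^2\le J_Ah^2\quad\text{at every } z\subseteq L.$$
*If $\|a_i-m_{A_i}\|\le\eta$ for all $i<l$, then $\mathbb E_Q[J_Ah^2]\le l^3\eta^2$.*

*Proof.* If $z$ misses $A$, then $h=m_A=1$ and $J_A=0$. Otherwise $m_A=0$ and $J_A\ge1$. This proves the inequality, and also shows that $J_Ah^2=J_A(h-m_A)^2$.

Splitting on the first live node gives $m_A=1-\sum_iz_{u_i}m_{A_{i-1}}$. Hence $\|h-m_A\|\le l\eta$. Finally, $J_A\le l$. ∎

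The certificate $J_Ah^2$ involves sets about twice as large as $A$. This is why we apply it to the two halves of an action.

**Lemma 2 (Width).** *Suppose $Q\in\mathcal C$ in stage $j$. Suppose each prefix $A$ of $S$ has coefficients $(c_B)_{B\in\mathcal A}$ with*
$$\Big\|m_A-\sum_Bc_Bm_B\Big\|\le\eta,\qquad\sum_B|c_B|\le\sqrt j.$$
*Then $\mathrm{width}(S)\le\varepsilon$.*

*Proof.* Call a function a *test of weight $w$* if it equals $\sum_{C\in\mathcal T}c_Cm_C$ with $\sum|c_C|\le w$. Its expectations under two members of $\mathcal C$ differ by at most $2\tau_jw$.

Apply Lemma 1 to $S^1$ and $S^2$ with the given approximations, obtaining $h_1$ and $h_2$. Each $h_b$ is a combination of functions $m_{B\cup W}$ with $B\in\mathcal A$, $|W|\le1$ and $|B\cup W|\le k$. Its absolute coefficients sum to at most $1+2k\sqrt j\le K\sqrt j$.

Since $2k+1\le K$ and $2k+|U|\le K$, the function $J_{S^b}h_b^2$ is a test of weight $K^3j$, and $H=h_1h_2m_U$ is a test of weight $K^2j$.

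Put $e_b=h_b-m_{S^b}$ and $\kappa=\varepsilon/16$. For every $Q'\in\mathcal C$, Lemma 1 gives
$$\mathbb E_{Q'}e_b^2\le\mathbb E_{Q'}[J_{S^b}h_b^2]\le k^3\eta^2+2\tau_jK^3j\le\frac{\varepsilon^2}{800}+\frac{\varepsilon^2}{400}\le\kappa^2 .$$
Moreover,
$$H-m_S=m_U\,(e_1m_{S^2}+m_{S^1}e_2+e_1e_2).$$
By Cauchy–Schwarz, $|\mathbb E_{Q'}(H-m_S)|\le2\kappa+\kappa^2$. The expectations of $H$ over $\mathcal C$ differ by at most $2\tau_jK^2j\le\kappa^2$. Therefore $\mathrm{width}(S)\le4\kappa+3\kappa^2\le\varepsilon$. ∎

It remains to count how often the hypothesis of Lemma 2 can fail. For a list $\mathcal B=(b_1,\dots,b_s)$ in a Hilbert space, define the regularized residual
$$\rho_{\mathcal B}(b)^2=\min_{c\in\mathbb R^s}\Big\{\Big\|b-\sum_ic_ib_i\Big\|^2+\eta^2\|c\|_2^2\Big\}.$$

**Lemma 3 (Progress).** *Let $\eta\le1/10$. Suppose $b_1,\dots,b_s$ have norm at most one and lie within $\eta/2$ of a subspace of dimension at most $d$, where $d\ge1$. If each $b_i$ has residual greater than $\eta$ with respect to its predecessors, then $s\le10\,d\ln(1/\eta)$.*

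*Proof.* See Section VIII-B. ∎

**Proof of Theorem 1.** By Hoeffding's inequality and (1), stage $j$ has $Q\notin\mathcal C$ with conditional probability at most $\delta/(2j^2)$. So with probability at least $1-\delta$, we have $Q\in\mathcal C$ in every stage. On this event, the stopping rule gives the claimed accuracy.

Take a space attaining $d_2(\eta/2)$ and add the indicator of $z=\emptyset$. By (1), every miss function is within $\eta/2$ of the enlarged space in $L^2(Q)$.

For the analysis only, keep a list $\mathcal B$ of miss functions of dictionary sets. It has $j-1$ entries at the start of stage $j$. Suppose this stage selects $S$ in step 6. If every prefix of $S$ had residual at most $\eta$, the minimizing coefficients would have error at most $\eta$ and $\ell_1$ norm at most $\sqrt j$. Lemma 2 would then contradict the choice of $S$.

Hence some prefix has residual greater than $\eta$. It enters $\mathcal A$, and we append its miss function to $\mathcal B$. By Lemma 3, there are at most $D$ stages.

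In stage $j$ we have $|\mathcal A|\le Kj$ and $|\mathcal T|\le K^2j^2(n+1)^4$. Each test set is played $O(K^6j^2\varepsilon^{-4}\ln(nD/\delta))$ times. Summing over $j\le D$ completes the proof. ∎

### C. Discussions

**Comparison with earlier bounds.** If all links are independent of all other outcomes and link-level feedback is available, VA-CUCB [1] is far better than Algorithm 1. Without independence, approximate inclusion–exclusion [10], [11] gives $\exp(\tilde O(\sqrt K))$ rounds for inverse-polynomial accuracy. In the worst case over $K$, Theorems 1 and 2 improve this from $\exp(\tilde O(n^{1/2}))$ to $\exp(\tilde O(n^{1/3}))$.

With link-level feedback one can also use lossy population recovery [12], whose exponent is of order $n/K$. We therefore claim novelty for the worst-case bound only under reward and cascading feedback. Neither earlier method adapts to the distribution, and neither gives the bounds of Section V when, for example, $K=\sqrt n$.

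**Tightness.** Consider a class of link laws that is closed under adding deterministic nodes and targets. For learning it from cascading feedback in polynomially many rounds, a polynomial $d_2$ is sufficient and a polynomial $d_1$ is necessary. The same holds with "quasi-polynomial" throughout. We do not close the gap between the two norms.

For independent links with arbitrary consumption, the bounds match in order of growth. With $K=\lfloor\log_2n\rfloor$, Proposition 1 requires $\exp(\Omega(\log^2n))$ rounds to bring the per-round regret below $1/(4n)$. Table I shows that $\exp(O(\log^2n))$ rounds suffice.

**The worst case.** Improving Theorem 2 to $\exp(n^{o(1)})$ would give a superlogarithmic Arthur–Merlin communication lower bound for inner product (Section VIII-H). To our knowledge, no such bound is known for an explicit function [21].

**Computation.** Steps 3–6 take exponential time. Exact optimization is NP-hard even for known deterministic instances [22]. The output is a genuine coverage function, so it can be passed to any offline oracle of the kind used in [1].

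## V. APPLICATIONS FOR PMC-G

Algorithm 1 is the same in every row of Table I, and consumption is arbitrary in each. Theorem 1 uses these bounds at accuracy $\varepsilon/(20K^{3/2})$.

**TABLE I:** Bounds on $d_2(\eta)$ for one target, with $\eta\le1/2$. For several targets, the bounds add.

| Link model | Bound on $d_2(\eta)$ |
|---|---|
| Fixed disks, random location | $Cn^2$ |
| Independent links | $(n+1)^{\lceil2\log_2(1/\eta)\rceil}$ |
| Circuit of size $s$ and depth $\ell$ | $\exp\big((C\log(s/\eta))^{\ell+4}\big)$ |
| Shadowing with variance at most $\sigma^2$, $\sigma\ge1$ | $\exp\big(C\sigma^2\log^3n\,\log^2(1/\eta)\big)$ |

### A. Mobile Crowdsensing

Each participant senses a fixed, unknown disk. Each target is an event whose location has an arbitrary law in the plane. An arrangement of $n$ circles has $O(n^2)$ faces, edges and vertices, so $P$ has support of size $O(n^2)$. This bounds $d_2(\eta)$ for every $\eta$. Corollary 1 then gives exact regret $|V|\,\mathrm{poly}(n)\,\tilde O(T^{4/5})$.

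### B. Online Content Delivery

Delivery depends on shared components, such as routers and fibers, that fail independently.

**Proposition 2.** *Suppose the indicators $\mathbb I\{u\in Z_v\}$, $u\in L$, are outputs of an unbounded fan-in AND/OR/NOT circuit of depth $\ell$. Suppose it has at most $s\ge n$ gates and inputs, and the inputs are independent Bernoulli variables with arbitrary means. Then the third row of Table I holds.*

If a link is live when one of polynomially many routes is intact, the depth is two. The learning time is then quasi-polynomial, although the learner knows neither the components nor the routes.

Reachability within $H$ hops in a graph with $N$ vertices and independent edges also has depth two, with $s=N^{O(H)}$. So influence maximization under the independent cascade model, with a polylogarithmic hop limit, can be learned to inverse-polynomial accuracy in quasi-polynomially many rounds. Only the total spread needs to be observed.

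### C. Dynamic Channel Allocation

Let $G\in\mathbb R^L$ be the Gaussian vector of logarithmic channel gains. Given $G$, let channel $u$ be available independently with probability $F(G_u)=1/(1+e^{-G_u})$. This is the probability that a Rayleigh-faded signal of mean power $e^{G_u}$ exceeds a Rayleigh-faded interferer of unit mean power.

**Proposition 3.** *If $G$ has arbitrary mean and covariance, with $\mathrm{Var}(G_u)\le\sigma^2$ for all $u$ and $\sigma\ge1$, then the fourth row of Table I holds.*

For several users, run Algorithm 1 on each user in turn, playing the test sets as that user's list. The estimates hold for all lists at once. Hence the best estimated allocation of disjoint lists loses at most $2\varepsilon$ per user.

## VI. RELATED WORK

The PMC bandit was introduced in [2], and variance-adaptive algorithms were developed in [1], [3], [4]. These works use the product formula for the reward. For dependent outcomes, ranked bandits and online submodular maximization compete with a fraction of the optimum [6]–[8], while Guan [9] competes with the best single arm. The exact benchmark for dependent arms was studied in [5].

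For general monotone submodular functions, polynomially many value queries cannot beat $1-1/e$ [23]. Coverage functions with small support can be reconstructed from exact queries [19]. General coverage functions can be learned on average over uniformly random sets [20]. Theorem 1 instead controls every feasible set, using noisy queries of feasible size.

Several of our tools have earlier sources.

- Lemma 1 uses Razborov's construction [13].
- Lemma 3 combines determinant arguments from reduced bases [14] and linear bandits [15].
- Theorem 2 adapts a decomposition that Diakonikolas, Kane and Ren [16] used for agnostic learning of disjunctions.
- The duality step in Theorem 3 follows statistical-query lower bounds [17].
- Definition 1 is a Kolmogorov dimension, related to the measures in [24].

Our main step is to show that low-dimensional structure, when it exists, can be found and certified using feasible actions alone.

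## VII. CONCLUSION

The number of rounds needed to learn a correlated PMC bandit is at most polynomial in the problem size, the inverse accuracy and the $L^2$ coverage dimension. This holds at every budget and from the total reward alone. Open questions include the gap between $d_1$ and $d_2$, the worst-case size of $d_2$, and the best exponents in Theorem 1.

## VIII. APPENDIX

### A. Facts and Definitions

**Fact 1.** To bound $d_2$, we may use functions on any probability space that carries $Z$. Conditional expectation given $Z$ fixes $m_A$, and increases neither dimension nor $L^2$ distance. In particular, functions may depend on the random target. So $d_2$ is at most the sum of the targets' dimensions.

**Fact 2 ([18]).** If $f$ is computed by a circuit of size $M$ and depth $\ell$ on uniform bits, its Fourier weight above degree $t$ is at most $2M\,2^{-t^{1/\ell}/20}$.

**Fact 3.** For $w\ge2$ and $\eta\le1/2$, a rescaled Chebyshev polynomial $\pi$ of degree $O(\sqrt w\log(1/\eta))$ has $\pi(0)=1$ and $|\pi|\le\eta$ on $[1,w]$.

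### B. Proof of Lemma 3

We may assume $s>d$. Let $\Gamma$ be the Gram matrix of the vectors. By the Schur complement formula, appending $b$ to $\mathcal B$ multiplies $\det(I+\Gamma/\eta^2)$ by $1+\rho_{\mathcal B}(b)^2/\eta^2$. So the final determinant exceeds $2^s$.

The eigenvalues of $\Gamma$ sum to at most $s$. Those beyond the largest $d$ sum to at most $s\eta^2/4$, by the Eckart–Young theorem. Thus
$$2^s\le\Big(1+\frac{s}{d\eta^2}\Big)^de^{s/4}.$$
With $y=s/d$, this gives
$$0.44y\le\ln(1+y)+2\ln(1/\eta)\le0.2y+0.81+2\ln(1/\eta).$$
Since $\ln(1/\eta)\ge2.3$, we get $y\le10\ln(1/\eta)$. ∎

### C. Proof of Corollary 1

There are at most $\log_2T+2$ runs, each failing with probability at most $T^{-2}$. Failures therefore contribute at most $2|V|$ to the regret.

Suppose no run fails. The bound $N$ increases as the accuracy is refined, so the first $i$ runs take at most $iN(\varepsilon,T^{-2})\le\varepsilon T$ rounds. None of them is aborted. Let $i^*\ge i$ be the last completed run. Exploration lasts at most $2^{1-i^*}T+1$ rounds, and the final action loses at most $2^{1-i^*}|V|$ per round. ∎

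### D. Proof of Theorem 2

Let $w=\lceil n^{2/3}\rceil$. For $A,Y\subseteq L$, define
$$E_{A,Y}=\{z:\ z\cap A=\emptyset,\ |z\setminus Y|>w\}.$$
Draw a pool of $M=\lceil2n/\eta^2\rceil$ samples from $P$. An event of probability greater than $\eta^2$ contains no sample with probability at most $e^{-2n}$. There are at most $4^n$ events $E_{A,Y}$, so we can fix a pool that meets every one of probability greater than $\eta^2$.

Given $A$, start from $Y=\emptyset$. While $P(E_{A,Y})>\eta^2$, replace $Y$ by its union with a pool sample in $E_{A,Y}$. The set $Y$ stays disjoint from $A$ and grows by more than $w$ each time. So there are at most $n^{1/3}$ steps. Over all $A$, at most $(M+1)^{n^{1/3}}$ final sets $Y$ occur.

For the final $Y$ and the polynomial $\pi$ of Fact 3, approximate $m_A$ by
$$\mathbb I\{|z\setminus Y|\le w\}\;\pi(|z\cap A|).$$
If $|z\setminus Y|\le w$, then $|z\cap A|\le w$ and the error is at most $\eta$. Otherwise the error is the indicator of $E_{A,Y}$. The $L^2$ error is therefore at most $\sqrt2\,\eta$.

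All these approximations lie in the span of the functions $\mathbb I\{|z\setminus Y|\le w\}\prod_{u\in W}z_u$ with $|W|\le\deg\pi$. This span has dimension at most $(M+1)^{n^{1/3}}(n+1)^{\deg\pi}$. Rescaling $\eta$ finishes the proof. ∎

### E. Proof of Theorem 3

Let $L_0$ be the ground set of $P$, and let $N=d_1(\eta)-1$. Inner products are in $L^2(P)$ unless stated otherwise. We may assume $T\ge1$, so that $N\ge8K\ge16/\eta^2$.

**Step 1: consumption functions.** For $i\le N$, the span of $1,\phi_1,\dots,\phi_{i-1}$ has dimension less than $d_1(\eta)$. So some $m_{S_i}$ has $L^1$ distance greater than $\eta$ from it. By duality there is a function $\phi_i$ orthogonal to this span with
$$|\phi_i|\le1,\qquad\langle\phi_i,1-m_{S_i}\rangle>\eta .$$
Let $v_0$ be a target with $Z=Z_{v_0}\sim P$. In instance $i$, its consumption $X$ is Bernoulli with mean $\frac12+\frac14\phi_i(Z)$. In a reference instance $0$, the mean is $\frac12$.

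**Step 2: equalizing the actions.** Let $M=K-n$. By Hoeffding's inequality and a union bound, there are sets $z^1,\dots,z^M\subseteq L_0$ with
$$\Big|\frac1M\sum_jm_S(z^j)-\mathbb E_Pm_S\Big|\le\frac\eta{50}\quad\text{for all }S\subseteq L_0 .$$
The nodes are $u,\bar u$ for $u\in L_0$, and $y_j,\bar y_j$ for $j\le M$. Add the following deterministic targets, each described by its set of live links:

- two unit-weight targets for each pair $\{u,\bar u\}$ and each pair $\{y_j,\bar y_j\}$;
- two unit-weight targets $\{\bar y_j,\bar u\}$ for each $j$ and each $u\in z^j$;
- one target $\{y_j\}$ of weight $1/(2M)$ for each $j$.

Let $H$ be the number of these unit-weight targets. Call an action *valid* if it covers all of them. An invalid action has value at most $H-2+\frac34+\frac12<H$.

A valid action $A$ contains exactly one node of each of the $K$ complementary pairs. Put $S=A\cap L_0$. Validity allows $y_j\in A$ only if $z^j\cap S=\emptyset$. Conversely, every $S\subseteq L_0$ extends to a valid action containing all such $y_j$. Hence in instance $i$,
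$$r_i(A)\le H+\frac12+\frac\eta{100}+\frac14\langle\phi_i,1-m_S\rangle,\qquad\max r_i\ge H+\frac12-\frac\eta{100}+\frac\eta4 .$$

Call $A$ *good for $i$* if it is valid and $\langle\phi_i,1-m_S\rangle>\eta/2$. Every other action has regret at least $\eta/10$ in instance $i$. By Bessel's inequality, an action is good for at most $4/\eta^2\le N/4$ indices.

**Step 3: information.** The likelihood ratio of $(Z,X)$ between instances $i$ and $0$ is $1+\psi_i$, where $\psi_i=(2X-1)\phi_i(Z)/2$. Under instance $0$, the $\psi_i$ are orthogonal, centered and bounded by $1/2$.

For a fixed ordered action, the informative feedback $O$ takes at most $2K+1$ values. Apply Bessel's inequality to the normalized indicator of each value. This gives
$$\sum_i\mathbb E_0\big[(\mathbb E_0[\psi_i\mid O])^2\big]\le\frac{2K+1}4\le K .$$
Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, the $i$-th summand bounds the one-round KL divergence from instance $0$ to instance $i$.

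By the chain rule and Pinsker's inequality, the total variation distance between the $T$-round histories, averaged over $i$, is at most $\sqrt{KT/(2N)}\le1/4$.

Under instance $0$, the expected fraction of rounds that are good for $i$ is at most $1/4$ on average over $i$. Under instance $i$, the corresponding average is thus at most $1/2$. So the average regret is at least $\eta T/20$. ∎

### F. Proof of Proposition 1

Choose a uniformly random $K$-set $S^*$, and let $X=1$ exactly when $|Z\cap S^*|$ is odd. Then $r(S^*)=1/2$.

Any other action $A$ omits a node of $S^*$. So $X$ is a fair coin independent of $Z\cap A$, and $r(A)\le(1-2^{-K})/2$. The law of the feedback therefore does not depend on $S^*$ until $S^*$ is played. That happens within $T$ rounds with probability at most $T/\binom nK\le1/2$. ∎

### G. Proofs for Table I

**Independent links.** Let $p_u=\mathbb Ez_u$. Then
$$m_A=\sum_{W\subseteq A}\ \prod_{u\in W}(p_u-z_u)\prod_{u\in A\setminus W}(1-p_u). \tag{2}$$
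The terms are orthogonal. Their squared norms, weighted by $2^{|W|}$, sum to
$$\prod_{u\in A}\big[(1-p_u)^2+2p_u(1-p_u)\big]=\prod_{u\in A}(1-p_u^2)\le1 .$$
So keeping the terms with $|W|\le q$ incurs squared error at most $2^{-q}$. The result is a polynomial in $z$ of degree at most $q$. Take $q=\lceil2\log_2(1/\eta)\rceil$. ∎

**Proof of Proposition 2.** Write input $i$ as $\mathbb I\{\xi_i<\theta_i\}$, with $\xi_i$ uniform on $[0,1]$. Round each $\theta_i$ down to $b=\lceil\log_2(4s/\eta^2)\rceil$ binary digits. This changes some input with probability at most $\eta^2/4$, and so changes $m_A$ by at most $\eta/2$ in $L^2$.

Each rounded input is a DNF with at most $b$ terms in the first $b$ digits of $\xi_i$. The rounded $m_A$ is therefore a circuit of depth $\ell+3$ and size $O(sb)$ on at most $sb$ uniform bits. By Fact 2, it is within $\eta/2$ of a polynomial of degree $(C\log(s/\eta))^{\ell+3}$ in these bits. Count the monomials and apply Fact 1. ∎

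**Proof of Proposition 3.** Write $G=\mu+B\xi$, where $\xi$ is standard Gaussian in $\mathbb R^n$ and the rows of $B$ have norm at most $\sigma$.

Conditionally on $G$, truncate (2) at $q=\lceil2\log_2(2/\eta)\rceil$, with $p_u=F(G_u)$. The error is at most $\eta/2$. Expanding gives at most $(2n+1)^q$ terms of the form $\pm\Psi(G)\prod_{u\in W}z_u$ with $|W|\le q$. Each $\Psi$ is a product of factors $F(G_u)$ and $1-F(G_u)$. It is holomorphic and bounded by one on $\{|\mathrm{Im}\,g_u|<\pi/2\ \text{for all }u\}$.

We claim that, for $\tau\le1/2$, the function $\psi(x)=\Psi(\mu+Bx)$ is within Gaussian $L^2$ distance $\tau$ of a polynomial of degree $O(\sigma^2\log^2(n/\tau))$.

Let $y,y'$ be independent standard Gaussian vectors. Put $\lambda^{-2}=2\sigma^2\ln(4n/\tau)$ and $a=\sqrt{1+\lambda^2}$, and define
$$f(x)=\mathbb E_y\big[\psi(ax+\mathrm i\lambda y)\,\mathbb I\{\|\lambda By\|_\infty\le1\}\big].$$
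Then $|f|\le1$. With $w=y'+\mathrm iy$, the Ornstein–Uhlenbeck operator of correlation $1/a$ maps $f$ to
$$\tilde f(x)=\mathbb E\big[\psi(x+\lambda w)\,\mathbb I\{\|\lambda By\|_\infty\le1\}\big].$$

The event $\Omega=\{\|\lambda Bw\|_\infty\le1\}$ implies $\|\lambda By\|_\infty\le1$. Both $\Omega$ and the law of $w$ are invariant under $w\mapsto e^{\mathrm i\theta}w$. The mean value property therefore gives $\mathbb E[\psi(x+\lambda w)\mathbb I_\Omega]=\psi(x)\Pr(\Omega)$. Hence
$$|\tilde f-\psi|\le2\Pr(\Omega^c)\le2n\,e^{-1/(2\sigma^2\lambda^2)}=\tau/2 .$$
The Hermite expansion of $\tilde f$ above degree $t$ has norm at most $a^{-t}\le e^{-t\lambda^2/4}$. Taking $t=\lceil4\lambda^{-2}\ln(2/\tau)\rceil$ and real parts proves the claim.

Now set $\tau=\eta/(2(2n+1)^q)$. Every $m_A$ is then within $\eta$ of a polynomial in $(z,\xi)$ of degree $O(\sigma^2\log^2n\,\log^2(1/\eta))$. Count the monomials and apply Fact 1. ∎

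### H. The Arthur–Merlin Implication

Suppose inner product on $b$ bits has an Arthur–Merlin protocol of cost $c$. Amplify it and fix its randomness. We obtain a union of $n=2^{O(c)}$ rectangles that agrees with the function on $90\%$ of the input pairs $(x,y)$.

Use the rectangles as nodes. Let $Z$ be the set of rectangles containing a uniformly random row $x$, and let $A_y$ be the set containing column $y$. The $2^b$ characters $(-1)^{\langle x,y\rangle}$ are orthonormal in $x$. Their mean squared distance from the functions $2m_{A_y}-1$ is at most $0.4$.

So the characters are within root mean squared distance $\sqrt{0.4}+0.2$ of a space of dimension $d_2(0.1)+1$. Orthonormality forces $d_2(0.1)+1\ge0.3\cdot2^b$. A universal bound $d_2(0.1)\le\exp(n^{o(1)})$ would thus imply $c=\omega(\log b)$. ∎
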